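# The Price of Convexity for Glivenko-Cantelli Loss Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case Glivenko-Cantelli sample complexity of the $q$-loss, $q\ge1$, over the convex hull of a $[0,1]$-valued class with fat-shattering dimension at most $\gamma t^{-p}$, $\gamma\ge2$. For targets in $[0,1]$ and small $\varepsilon,\delta$, our upper and lower bounds agree up to a factor depending only on $p$. When $p<2$, the contraction principle gives a dependence on $q$ of order $q^2$. The true order is $q\log q$ for $p<1$, $q\log^2q$ for $p=1$ and $q^p$ for $p>1$, while without the convex hull it is always $q^p$. Thus the worst-case cost of the convex hull is unbounded in $q$ exactly when $p\le1$. We give applications to proper learning, to exponents $q<1$ with binary targets, and to mixtures of bounded densities.

## 1 Introduction

The usual way to bound the sample complexity of a loss class has three steps. The loss is removed by the contraction principle, the convex hull is removed because Rademacher averages ignore it, and the remaining class is treated by chaining. Mendelson [11] applied this scheme to the $q$-loss and to classes $\mathcal H$ with $\mathrm{fat}_t(\mathcal H)\le\gamma t^{-p}$. He obtained the same bound for $\operatorname{conv}\mathcal H$ as for $\mathcal H$, and concluded that the convex hull comes at no cost.

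The dependence of that bound on the accuracy $\varepsilon$ is now understood [12, 14], as is the corresponding problem at a single scale [1]. These advances concern the last step of the scheme. Combined with contraction, they give a sample complexity of order $\gamma q^2\varepsilon^{-2}$ for $p<2$. For a Boolean class of VC dimension $d$, the entropy bound for convex hulls [15, Theorem 2.6.9] lowers the power of $q$, but only to $2d/(d+1)$.

In this article we find how far [11, Theorem 11] can be improved, in $\varepsilon,\delta,\gamma$ and $q$ simultaneously. For $q\ge1$ put

$$
W_p(q)=\begin{cases}q\log(eq)&0\le p<1,\\ q\log^2(eq)&p=1,\\ q^p&p>1.\end{cases}
$$

Our main result is Theorem 4. For $p<2$, small $\varepsilon$ and fixed small $\delta$, it states that the worst-case sample complexity has order $\gamma W_p(q)\varepsilon^{-2}$ for convex hulls, and $\gamma q^p\varepsilon^{-2}$ for the classes themselves. So besides the familiar transition at $p=2$ there is a second one at $p=1$.

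The same transition appears in problems which involve no large exponent. For binary targets, $p<1$ and $q<1/2$, the worst-case sample complexity of the convex hull has order $\gamma\varepsilon^{-1/q}\log(1/\varepsilon)$, so convexity changes the power of $\varepsilon$. For well-specified mixtures of bounded densities on a finite measure space, maximum likelihood has squared Hellinger risk $O(n^{-1/2})$ up to logarithms when $p\le1$. When $1<p<2$, the best worst-case rate is $n^{-1/(1+p)}$.

The lower bounds come from lines over finite fields, placed at several heights. They use a fractional form of a phenomenon found by Eisenstat and Angluin [7] and Eisenstat [6]: $k$-fold unions can raise the VC dimension by a factor $k\log k$. For the upper bounds we replace a convex combination by a randomly weighted maximum, using the Poisson representation of max-stable processes of de Haan [9].

We now fix notation and collect some known facts. The letters $C,c$ denote positive constants which may change between occurrences, and subscripts list the parameters on which they depend. The same convention applies to $\asymp$. Suprema are assumed to be measurable. All our examples are finite classes or their convex hulls.

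Let $\mu_n$ be the empirical measure of $n$ independent points with law $\mu$. The *Glivenko-Cantelli (GC) sample complexity* $S(\varepsilon,\delta,F)$ is the least $n_0$ such that

$$
\Pr\Big\{\sup_{f\in F}|\mathbb E_{\mu_n}f-\mathbb E_\mu f|\ge\varepsilon\Big\}\le\delta
$$

for all $\mu$ and all $n\ge n_0$. We write $|\mathcal H-g|^q=\{|h-g|^q:h\in\mathcal H\}$, and use similar notation for other functions of a class. As in [11], $S_q(\varepsilon,\delta,g,\mathcal H)=S(\varepsilon,\delta,|\mathcal H-g|^q)$.

**Definition 1.** A finite set $X$ is *$t$-shattered* by $F$ if there is $s:X\to\mathbb R$ such that every $I\subset X$ admits $f\in F$ with $f\ge s+t$ on $I$ and $f\le s-t$ on $X\setminus I$. The supremum of the sizes of such sets is $\mathrm{fat}_t(F)$. We let $\mathcal K(p,\gamma)$ be the family of all $[0,1]$-valued classes, on arbitrary domains, with $\mathrm{fat}_t\le\gamma t^{-p}$ for every $t>0$. Throughout, $p\ge0$ and $\gamma\ge2$.

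**Definition 2.** With independent uniform signs $\sigma_i$, and repetitions allowed among the points, set

$$
r_n(F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in F}\frac1n\sum_{i=1}^n\sigma_if(x_i).
$$

This quantity is subadditive. It is unchanged if $F$ is negated, translated by a fixed function, or replaced by $\operatorname{conv}F$. By the *contraction principle* [10, proof of Theorem 4.12], composing with $L$-Lipschitz maps, which may depend on the point, multiplies $r_n$ by at most $L$.

If $\phi$ is monotone and $L$-Lipschitz, Definition 1 gives

$$
\mathrm{fat}_t(\phi(F))\le\mathrm{fat}_{t/L}(F).\tag{1}
$$

If $F$ $t$-shatters $m$ points, then

$$
r_n(F)\ge\tfrac t2\min\{1,\sqrt{m/n}\}.\tag{2}
$$

To see this, assume $m\le n$, repeat each point at least $n/(2m)$ times, and use Khintchine's inequality.

Finally, we need the entropy theorem of Rudelson and Vershynin [14, Theorem 1.3]. Here $N$ denotes the covering number.

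**Theorem 1.** *Suppose that $a>1$ and $\mathrm{fat}_{at}(F)\le\frac12\mathrm{fat}_t(F)$ for all $t>0$. Then $\log N(t,F,L_2(\nu))\le C_a\,\mathrm{fat}_{ct}(F)$ for all $t>0$ and all finitely supported probability measures $\nu$.*

## 2 The Shattering Theorem

In this section we construct a class whose convex hull shatters a large set using values very close to zero.

For a prime $P>2^{12}$, put $k=\lceil(\log_2P)/12\rceil$ and $X_P=\{1,\dots,k\}\times\mathbb Z_P$. A *line* is a set $\{(i,a+bi):1\le i\le k\}$ with $a,b\in\mathbb Z_P$. Since $2\le k<P$, every point lies on exactly $P$ lines, and distinct lines share at most one point. Hence the class $V_P$ of indicators of lines has VC dimension at most $2$. Each of its members has average $1/P$ over $X_P$.

Call $I\subset X_P$ *$\theta$-good* if some $f\in\operatorname{conv}V_P$ vanishes outside $I$ and is at least $1/(8\theta P)$ on $I$. A *$\theta$-random* set contains each point independently with probability $\theta$.

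**Lemma 1.** *There is a prime $P_0>2^{12}$ such that, for all primes $P\ge P_0$ and $\theta\in\{1/2,1/64\}$, a $\theta$-random subset of $X_P$ is $\theta$-good with probability at least $1-10^{-5}$.*

*Proof.* Let $I$ be $\theta$-random, and let $N_x$ count the lines through $x$ whose other points all belong to $I$. The lines through $x$ are disjoint away from $x$. Thus $N_x$ is binomial, with mean $\nu=P\theta^{k-1}\ge\sqrt P$.

By Chernoff's bound, $\nu/2\le N_x\le2\nu$ for all $x$, except with probability $2kPe^{-\sqrt P/8}$. With probability tending to $1$, the column $\{1\}\times\mathbb Z_P$ also contains between $1$ and $2\theta P$ points of $I$.

Suppose that both events occur. Every line meets that column once, so the number $N$ of lines contained in $I$ satisfies $0<N\le4\theta P\nu$. The average of their indicators vanishes outside $I$, and at $x\in I$ it equals $N_x/N\ge1/(8\theta P)$. ∎

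Set $\kappa_0=4P_0^2$.

**Lemma 2.** *For every $\kappa\ge\kappa_0$ there is a class $\mathcal H\in\mathcal K(p,\gamma)$, on a finite disjoint union $\Omega$ of blocks $X_{P_b}$ with $P_b\ge P_0$, such that:*

1. *$|\Omega|\ge c_p\gamma W_p(\kappa)$.*
2. *Every $f\in\operatorname{conv}\mathcal H$ has average $1/\kappa$ over $\Omega$.*
3. *For every $I\subset\Omega$ and $\theta$, some $f\in\operatorname{conv}\mathcal H$ has the following property. On each block where $I$ is $\theta$-good, $f$ vanishes outside $I$ and is at least $1/(8\theta\kappa)$ on $I$.*

*Proof.* Given a list of primes $P_b\in[P_0,\kappa]$, let $\mathcal H$ consist of all functions whose restriction to the $b$-th block belongs to $(P_b/\kappa)V_{P_b}$ for every $b$. The convex hull of a product is the product of the convex hulls, so properties 2 and 3 hold. A $t$-shattered set meets each block in at most two points, and misses the blocks of height less than $2t$. Therefore

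$$
\mathrm{fat}_t(\mathcal H)\le2\,|\{b:P_b\ge2t\kappa\}|.
$$

It remains to choose the list, which we do using Bertrand's postulate.

If $p<1$, take $\lfloor\gamma/2\rfloor$ copies of a prime in $(\kappa/2,\kappa]$. Then $\mathrm{fat}_t\le\gamma$, and $\mathrm{fat}_t=0$ for $t>1/2$. Also $|\Omega|\ge c\gamma\kappa\log\kappa$.

If $p=1$, then for every integer $j\ge0$ with $2^j\le\sqrt\kappa$ take $2^j\lfloor\gamma/2\rfloor$ copies of a prime in $(2^{-j-1}\kappa,2^{-j}\kappa]$. Then

$$
\mathrm{fat}_t(\mathcal H)\le\gamma\sum_{j\ge0,\ 2^j\le1/(2t)}2^j\le\gamma/t.
$$

Each $j$ contributes at least $c\gamma\kappa\log\kappa$ points, so $|\Omega|\ge c\gamma\kappa\log^2\kappa$.

If $p>1$, take $\lfloor\frac\gamma2(\kappa/P_0)^p\rfloor$ copies of $P_0$. Then $\mathrm{fat}_t=0$ for $t>P_0/(2\kappa)$, and otherwise $\mathrm{fat}_t\le\gamma(\kappa/P_0)^p\le\gamma t^{-p}$. Here $|\Omega|\ge c_p\gamma\kappa^p$. ∎

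**Theorem 2.** *For every $\kappa\ge1$ there are $\mathcal H\in\mathcal K(p,\gamma)$ and a set $X$ with $|X|\ge c_p\gamma W_p(\kappa)$, such that every $I\subset X$ admits $f\in\operatorname{conv}\mathcal H$ with*

$$
f\ge\frac1{4\kappa}\ \text{ on }I,\qquad f=0\ \text{ on }X\setminus I.
$$

*Proof.* If $\kappa<\kappa_0$, take all $\{0,1\}$-valued functions on $\lfloor\gamma\rfloor$ points. Otherwise use Lemma 2. By Lemma 1, more than half of the subsets of any block are $\frac12$-good. By Sauer's lemma, these subsets shatter a set containing at least half of the block. Let $X$ be the union of these shattered sets, and apply property 3 with $\theta=1/2$. ∎

## 3 Rademacher Estimates

We now show that this construction is extremal. Put

$$
\rho_p(u)=\begin{cases}u^{1/2}&p<2,\\ u^{1/2}\log(e^2+1/u)&p=2,\\ u^{1/p}&p>2.\end{cases}
$$

This function is increasing, and $\rho_p(\lambda u)\le\lambda\rho_p(u)$ for $\lambda\ge1$. The first lemma is essentially known (see [12, 14]). We prove it in order to record the dependence on $A$.

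**Lemma 3.** *For $A\ge2$ and $n\ge1$,*

$$
\sup_{G\in\mathcal K(p,A)}r_n(G)\asymp_p\min\{1,\rho_p(A/n)\}.
$$

*Proof.* For the upper bound we may assume $n>A$, and also $p>0$, because $\mathcal K(0,A)\subset\mathcal K(1,A)$. Add new points $1,2,\dots$ to the domain, and extend each function in all ways satisfying $|f(j)|\le(A/j)^{1/p}$. The enlarged class has fat-shattering dimension between $\lfloor At^{-p}\rfloor$ and $2\lfloor At^{-p}\rfloor$. Theorem 1 therefore applies to it with $a=4^{1/p}$, and yields $\log N(t,G,L_2(\nu))\le C_pAt^{-p}$. By the truncated Dudley inequality (see [11, Lemma 2]),

$$
r_n(G)\le C\alpha+C_p\sqrt{A/n}\int_\alpha^1t^{-p/2}\,dt.
$$

Take $\alpha=0$ if $p<2$, and $\alpha=(A/n)^{1/p}$ otherwise.

For the lower bound, the cube $\{0,\tau\}^m$ with $0<\tau\le1$ and $m=\lfloor A\tau^{-p}\rfloor$ belongs to $\mathcal K(p,A)$. Apply (2) with $\tau=1$ if $p<2$ or $n<4A$, and with $\tau=(A/n)^{1/p}$ if $p>2$ and $n\ge4A$.

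There remains the case $p=2$, $n\ge4A$. Let $k=\lfloor A\rfloor$, and let $J\ge1$ be maximal with $k4^J\le n$. For $1\le j\le J$, partition $\{1,\dots,n\}$ into $k4^j$ nearly equal parts. Let $G$ consist of the sums $\sum_j2^{-j-1}v_j$, where $v_j$ is $\{0,1\}$-valued and constant on the parts of the $j$-th partition. The $v_j$ can be optimized separately, so Khintchine's inequality gives $r_n(G)\ge\frac J8\sqrt{k/n}$.

Given $t$, let $i\ge0$ be minimal with $2^{-i-1}\le2t$. Two sums with the same $v_j$ for all $j\le i$ differ everywhere by less than $2t$, so they cannot realize different patterns on a $t$-shattered set. Hence $\mathrm{fat}_t(G)\le\sum_{1\le j\le i}k4^j\le At^{-2}$. ∎

The next lemma is a tool for handling maxima. Similar bounds, with a larger power of the logarithm, are due to Attias and Kontorovich [2]. The counting argument is close in spirit to the $\varepsilon$-net theorem for partial concept classes [3].

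**Lemma 4.** *If $G=\{\max_{l\le L}f_l:f_l\in F_l\}$, then*

$$
\mathrm{fat}_t(G)\le13\sum_{l=1}^L\mathrm{fat}_t(F_l)\log(3l).
$$

*Proof.* Let $X$ be $t$-shattered by $G$ with levels $s$, and put $m=|X|$. For each $J\subset X$, choose $f_{J,l}\in F_l$ whose maximum is at most $s-t$ on $J$ and at least $s+t$ on $X\setminus J$. The sets $T_{J,l}=\{x\in X:f_{J,l}(x)\ge s(x)+t\}$, $l\le L$, have union $X\setminus J$.

Fix $l$, put $d_l=\mathrm{fat}_t(F_l)$, and count the pairs $(J,T)$ with $T\subset T_{J,l}$. Once $U=J\cup T$ is fixed, such a pair is determined by $T$. Moreover, $f_{J,l}\ge s+t$ on $T$ and $f_{J,l}\le s-t$ on $U\setminus T$. Thus the sets $T$ which occur with a given $U$ form a family of VC dimension at most $d_l$. By Sauer's lemma, for $0<\lambda\le1$,

$$
\sum_{J\subset X}2^{|T_{J,l}|}\le2^m\sum_{i\le d_l}\binom mi\le2^m\lambda^{-d_l}e^{\lambda m}.
$$

For a uniformly random $J$, Jensen's inequality now gives

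$$
(\log2)\,\mathbb E|T_{J,l}|\le d_l\log(1/\lambda)+\lambda m.
$$

Take $\lambda=(3l)^{-2}$ and sum over $l$. Since $\mathbb E|X\setminus J|=m/2$,

$$
\Big(\frac{\log2}2-\frac{\pi^2}{54}\Big)m\le2\sum_ld_l\log(3l),
$$

which proves the claim. ∎

**Theorem 3.** *If $\mathcal H\in\mathcal K(p,\gamma)$ and $\kappa\ge1$, then for every $n$,*

$$
r_n\big(e^{-\kappa\operatorname{conv}\mathcal H}\big)\le C_p\,\rho_p\big(\gamma W_p(\kappa)/n\big).
$$

*Proof.* Write $W=W_p(\kappa)$ and $\psi(u)=\min\{1,(u-1)_+\}$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Consider the random classes

$$
F_l=\psi\Big(\frac{\kappa\mathcal H+2}{\Gamma_l}\Big),\qquad G_\Gamma=\{\max_lf_l:f_l\in F_l\}.
$$

The maximum is effectively finite, since $F_l=\{0\}$ when $\Gamma_l\ge3\kappa$.

We first estimate $r_n(G_\Gamma)$. If $\Gamma_1\le1$, then $G_\Gamma=\{1\}$. Otherwise every $\Gamma_l$ exceeds $1$, and (1) gives $\mathrm{fat}_t(F_l)\le\gamma(\kappa/\Gamma_l)^pt^{-p}$. Using Lemma 4, in both cases

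$$
\mathrm{fat}_t(G_\Gamma)\le13\gamma Dt^{-p},\qquad D=\sum_{l:\,1<\Gamma_l<3\kappa}(\kappa/\Gamma_l)^p\log(3l).
$$

The density of $\Gamma_l$ at $u$ is $e^{-u}u^{l-1}/(l-1)!$. For fixed $u$, these numbers form a probability distribution in $l$ with mean $u+1$. By concavity of the logarithm,

$$
\mathbb ED\le\int_1^{3\kappa}(\kappa/u)^p\log(3u+3)\,du\le C_pW.\tag{3}
$$

Lemma 3 with $A=13\gamma(D+W)$ yields

$$
r_n(G_\Gamma)\le C_p(1+D/W)\,\rho_p(\gamma W/n).\tag{4}
$$

Next we relate $G_\Gamma$ to the convex hull. Let $f=\sum_ia_ih_i\in\operatorname{conv}\mathcal H$. Choose $\mathbf h_1,\mathbf h_2,\dots$ independently of each other and of $\Gamma$, each equal to $h_i$ with probability $a_i$. Put

$$
M_f(x)=\max_l\frac{\kappa\mathbf h_l(x)+2}{\Gamma_l}.
$$

Since $\psi$ is monotone, $\psi(M_f)\in G_\Gamma$. By Poisson thinning, the number of indices $l$ with $\Gamma_l<(\kappa\mathbf h_l(x)+2)/s$ is Poisson with mean $(\kappa f(x)+2)/s$. Hence

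$$
\mathbb E\,\psi(M_f(x))=\int_1^2\Pr\{M_f(x)>s\}\,ds=\varphi(\kappa f(x)),
$$

where $\varphi(y)=\int_1^2(1-e^{-(y+2)/s})\,ds$. Thus, for any points and signs,

$$
\sum_i\sigma_i\varphi(\kappa f(x_i))\le\mathbb E_\Gamma\sup_{v\in G_\Gamma}\sum_i\sigma_iv(x_i).
$$

The right side does not depend on $f$. Take the supremum over $f$ and average over the signs. By (3) and (4),

$$
r_n\big(\varphi(\kappa\operatorname{conv}\mathcal H)\big)\le C_p\rho_p(\gamma W/n).
$$

Finally, $\varphi'(y)\ge e^{-y-2}\log2$ for $y\ge0$. So $e^{-y}$ is an $11$-Lipschitz function of $\varphi(y)$, and contraction completes the proof. ∎

The integral in (3) explains the transition. Its upper end dominates when $p<1$, and its lower end dominates when $p>1$. When $p=1$, all scales contribute. These are the three choices of primes in Lemma 2.

## 4 Complexity Estimates

### 4.1 From Averages to Sample Complexity

The following is standard. Consider a family of $[0,1]$-valued classes, one of which contains a nonconstant $\{0,1\}$-valued function. Let $r_n^*$ and $S^*$ be the suprema of $r_n(F)$ and $S(\varepsilon,\delta,F)$ over the family.

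**Lemma 5.** *Let $0<\varepsilon,\delta\le c$.*

1. *If an integer $n_0\ge2\varepsilon^{-2}\log(2/\delta)$ is such that $r_n^*\le\varepsilon/4$ for all $n\ge n_0$, then $S^*\le n_0$.*
2. *If $n=S^*$ is finite, then $n\ge c\varepsilon^{-2}\log(1/\delta)$ and $r_n^*\le C\varepsilon$.*

*Proof.* By symmetrization, each of the two one-sided suprema has expectation at most $2r_n^*$. The bounded differences inequality then gives part 1.

The mean of $n$ fair bits exceeds $\frac12+\varepsilon$ with probability at least $ce^{-Cn\varepsilon^2}$. This gives the first assertion of part 2.

For the second, fix $F$ and $x_1,\dots,x_n$. Let $X_i=x_{j_i}$, where the indices $j_i$ are independent and uniform, and put $Z=\sup_f|\mathbb E_{\mu_n}f-\mathbb E_\mu f|$. Since $\Pr\{Z<\varepsilon\}\ge1/2$, the bounded differences inequality implies $\mathbb EZ\le\varepsilon+n^{-1/2}$. By desymmetrization,

$$
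\mathbb E\sup_f\frac1n\sum_i\sigma_if(X_i)\le2\mathbb EZ+n^{-1/2}\le C\varepsilon.
$$

By Jensen's inequality, the left side does not increase if we keep only the first occurrence of each index. All indices occur with the same probability, which is at least $1/2$. A second use of Jensen's inequality bounds the left side from below by $\frac12\mathbb E\sup_f\frac1n\sum_j\sigma_jf(x_j)$. ∎

### 4.2 GC Sample Complexity

Let $\Phi_p(\varepsilon)$ be $\varepsilon^{-2}$ for $p<2$, $\varepsilon^{-2}\log^2(1/\varepsilon)$ for $p=2$, and $\varepsilon^{-p}$ for $p>2$.

**Theorem 4.** *Let $p\ge0$, $\gamma\ge2$, $q\ge1$ and $0<\varepsilon,\delta\le c_p$. Then*

$$
\sup_{\mathcal H,g}S_q(\varepsilon,\delta,g,\operatorname{conv}\mathcal H)\asymp_p\gamma\,W_p(q)\,\Phi_p(\varepsilon)+\frac{\log(1/\delta)}{\varepsilon^2},
$$

$$
\sup_{\mathcal H,g}S_q(\varepsilon,\delta,g,\mathcal H)\asymp_p\gamma\,q^p\,\Phi_p(\varepsilon)+\frac{\log(1/\delta)}{\varepsilon^2}.
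$$

*The suprema are over $\mathcal H\in\mathcal K(p,\gamma)$ and targets $g$ with values in $[0,1]$.*

*Proof.* Let $A=\gamma W_p(q)$ in the first case and $A=\gamma q^p$ in the second. We claim that the corresponding family of loss classes satisfies

$$
r_n^*\asymp_p\min\{1,\rho_p(A/n)\}.\tag{5}
$$

For the upper bound, write $|f-g|^q=(g-f)_+^q+(f-g)_+^q$. For $u,y\in[0,1]$, the derivative of $(y-u)_+^q$ in $u$ has absolute value at most

$$
q(1-u)^{q-1}\le e\cdot qe^{-qu}.
$$

Hence $(y-u)_+^q$ is an $e$-Lipschitz function of $e^{-qu}$. The second term is handled by replacing $f,g$ with $1-f,1-g$. By contraction, any $[0,1]$-valued class $F$ satisfies

$$
r_n(|F-g|^q)\le e\,r_n(e^{-qF})+e\,r_n(e^{-q(1-F)}).
$$

Note that $1-\mathcal H\in\mathcal K(p,\gamma)$. For $F=\operatorname{conv}\mathcal H$ we apply Theorem 3. For $F=\mathcal H$, both classes on the right lie in $\mathcal K(p,\gamma q^p)$ by (1), and we apply Lemma 3.

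For the lower bounds take $g\equiv1$. Given $G\in\mathcal K(p,\gamma q^p)$, put $\mathcal H=1-(1-G/2)^{1/q}$. The map which defines $\mathcal H$ is increasing and $(1/q)$-Lipschitz on $[0,1]$, so $\mathcal H\in\mathcal K(p,\gamma)$ by (1). Its loss class is $1-G/2$. Lemma 3 now gives the lower bound in (5) for the classes themselves. It also gives the bound for convex hulls when $p>1$, since then $W_p(q)=q^p$.

If $p\le1$, use Theorem 2 with $\kappa=q$. The loss $(1-f)^q$ equals $1$ on $X\setminus I$ and is at most $e^{-1/4}<4/5$ on $I$. So the loss class $\frac1{10}$-shatters $X$, and (2) completes the proof of (5).

By (5), $r_n^*\le\varepsilon/4$ whenever $n\ge C_pA\Phi_p(\varepsilon)$. Conversely, for $\varepsilon\le c_p$, the inequality $r_n^*\le C\varepsilon$ forces $n\ge c_pA\Phi_p(\varepsilon)$. The theorem follows from Lemma 5. ∎

At fixed confidence, the ratio of the two worst-case complexities is therefore of order $q^{1-p}\log(eq)$ for $p<1$, $\log^2(eq)$ for $p=1$, and $1$ for $p>1$.

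### 4.3 Application: Proper Learning

In [11], GC estimates serve to bound the sample complexity of learning rules whose output lies in the given class. We show that no such rule avoids the factor $W_p(q)$.

Let $\mathcal C_q(F)$ be the least $n_0$ such that, for every $n\ge n_0$, some rule maps $n$ examples to a function $\hat f\in F$ with

$$
\Pr\Big\{\mathbb E|\hat f(X)-Y|^q\ge\inf_{f\in F}\mathbb E|f(X)-Y|^q+\tfrac1{100}\Big\}<\tfrac1{100}
$$

for every law of $(X,Y)$ on $\Omega\times[0,1]$.

**Theorem 5.** *If $q\ge\kappa_0$, then*

$$
\sup_{\mathcal H\in\mathcal K(p,\gamma)}\mathcal C_q(\operatorname{conv}\mathcal H)\asymp_p\gamma W_p(q),
$$

*whereas $\mathcal C_q(\mathcal H)\le C_p\gamma q^p$ for every $\mathcal H\in\mathcal K(p,\gamma)$.*

*Proof.* Regarding $\mathcal H$ as a class on $\Omega\times[0,1]$ does not change its fat-shattering dimension. The upper bounds follow from Theorem 4 with $g(x,y)=y$, by approximate empirical risk minimization.

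For the lower bound, take the class of Lemma 2 with $\kappa=q$. Put $m=|\Omega|$, $\theta=1/64$ and $n=\lfloor\theta m/4\rfloor$. Let $I\subset\Omega$ be $\theta$-random, conditioned on $|I|\ge\theta m/2$. By Chebyshev's inequality, the conditioning event has probability at least $1/2$. Given $I$, let $X$ be uniform on $I$ and let $Y=1$.

Given the sample, a fresh point lies in $U=\Omega\setminus\{X_1,\dots,X_n\}$ with probability at least $1/2$. The law of $I$ is permutation invariant. So, given the sample and this event, the fresh point is uniform on $U$. Since $|U|\ge m/2$, property 2 of Lemma 2 shows that $\hat f$ has average at most $2/q$ on $U$. By convexity, the expected risk of any rule is at least

$$
\tfrac12(1-2/q)^q\ge\tfrac1{32}.
$$

On the other hand, property 3 provides $f\in\operatorname{conv}\mathcal H$ whose loss is at most $e^{-8}$ at every point of $I$ in a block where $I$ is $\theta$-good. By Lemma 1, the other blocks contain at most $2\cdot10^{-5}m$ points in expectation. The expected optimal risk is thus at most $e^{-8}+256\cdot10^{-5}<0.003$.

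The expected excess risk therefore exceeds $0.02$. The excess risk lies in $[0,1]$, so for some $I$ it is at least $0.01$ with probability at least $0.01$. Hence $\mathcal C_q(\operatorname{conv}\mathcal H)>n$. ∎

### 4.4 Application: Exponents Below One

For $q<1$ the loss is not Lipschitz, and the contraction step of [11] is unavailable. From now on assume $p<2$, and put $q_*=\max\{1,p\}/2$.

Let $w(\kappa)=\kappa$ for $\kappa<1$, and $w(\kappa)=W_p(\kappa)^{1/2}$ for $\kappa\ge1$. Then $w(\kappa)/\kappa^{q_*}$ is nondecreasing and $w(\kappa)/\kappa^2$ is nonincreasing. For $\mathcal H\in\mathcal K(p,\gamma)$ and all $\kappa>0$,

$$
r_n\big(e^{-\kappa\operatorname{conv}\mathcal H}\big)\le C_p\,w(\kappa)\sqrt{\gamma/n}.\tag{6}
$$

For $\kappa\ge1$ this is Theorem 3. For $\kappa<1$ it follows from contraction and Lemma 3.

**Theorem 6.** *Let $0\le p<2$, $0<q<1$, $q\ne q_*$ and $0<\varepsilon,\delta\le c_{p,q}$. With the supremum over $\mathcal H\in\mathcal K(p,\gamma)$ and $\{0,1\}$-valued targets $g$,*

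$$
\sup_{\mathcal H,g}S_q(\varepsilon,\delta,g,\operatorname{conv}\mathcal H)\asymp_{p,q}\frac{\log(1/\delta)}{\varepsilon^2}+\begin{cases}\gamma\varepsilon^{-2}&q>q_*,\\ \gamma W_p(\varepsilon^{-1/q})&q<q_*.\end{cases}
$$

*Proof.* Since $|f-g|^q=(1-g)f^q+g(1-f)^q$, for the upper bound it suffices to treat the functions $f^q$. We use the identity

$$
u^q=c_q\int_0^\infty(1-e^{-\kappa u})\kappa^{-1-q}\,d\kappa.
$$

Applying (6) for $\kappa\le K$, and the trivial bound $1$ for $\kappa>K$, we obtain

$$
r_n^*\le C_{p,q}\Big(\sqrt{\gamma/n}\int_0^Kw(\kappa)\kappa^{-1-q}\,d\kappa+K^{-q}\Big).
$$

If $q>q_*$, the integral converges as $K\to\infty$, so $r_n^*\le C_{p,q}\sqrt{\gamma/n}$. If $q<q_*$, the integral is at most $w(K)K^{-q}/(q_*-q)$. Then $r_n^*\le C_{p,q}K^{-q}$ for $K\ge1$ and $n\ge\gamma W_p(K)$, and we take $K$ to be a large multiple of $\varepsilon^{-1/q}$. Part 1 of Lemma 5 gives the upper bounds.

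For the lower bounds let $n=S^*$. Theorem 2 with $g\equiv0$, together with (2) and part 2 of Lemma 5, shows that for all $\kappa\ge1$,

$$
\tfrac14(4\kappa)^{-q}\min\Big\{1,\sqrt{c_p\gamma W_p(\kappa)/n}\Big\}\le C\varepsilon.
$$

The choice $\kappa=1$ gives $n\ge c_{p,q}\gamma\varepsilon^{-2}$. Choosing $\kappa$ with $(4\kappa)^{-q}=8C\varepsilon$ gives $n\ge c_{p,q}\gamma W_p(\varepsilon^{-1/q})$. ∎

For example, let $p=0$ and $q<1/2$, and fix $\delta$. The loss is strictly monotone at each point, so the loss class of $\mathcal H$ itself belongs to $\mathcal K(0,\gamma)$ and needs $O(\gamma\varepsilon^{-2})$ samples. That of the convex hull can need order $\gamma\varepsilon^{-1/q}\log(1/\varepsilon)$. We have not determined the exact order at $q=q_*$.

## 5 Likelihoods of Mixtures

If $\mathcal H$ consists of densities, then $\operatorname{conv}\mathcal H$ is a mixture model. Rakhlin, Panchenko and Mukherjee [13] assume that the densities are at least some $\tau>0$ and remove the logarithm by contraction, a step which costs a factor $1/\tau$. The positivity assumption is avoided in [4] by modifying the likelihood, and finite classes are studied in [5]. Our estimates give the exact worst-case cost of the logarithm.

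**Theorem 7.** *Let $0\le p<2$, $0<\tau\le1$ and $n\ge\gamma W_p(1/\tau)$. Then*

$$
\sup_{\mathcal H\in\mathcal K(p,\gamma)}r_n\big(\log(\tau+\operatorname{conv}\mathcal H)\big)\asymp_p\sqrt{\gamma W_p(1/\tau)/n}.
$$

*The upper bound holds for every $n$.*

*Proof.* We have

$$
\log(1+u/\tau)=\int_0^\infty(1-e^{-su/\tau})\,e^{-s}\,\frac{ds}s,
$$

and $w(s/\tau)\le(s^{q_*}+s^2)\,w(1/\tau)$. Integrating (6) gives the upper bound. The lower bound follows from (2) and Theorem 2 with $\kappa=1/\tau$, since the gap between the logarithms is at least $\log(5/4)$. ∎

For $p<1$, the factor $1/\tau$ is thus replaced by $\sqrt{\tau^{-1}\log(e/\tau)}$. This gain allows us to treat the unmodified likelihood with no positivity assumption. Write $d^2(f,f')=\int(\sqrt f-\sqrt{f'})^2\,d\lambda$.

**Corollary 1.** *Let $0\le p<2$, and let $\mathcal H\in\mathcal K(p,\gamma)$ consist of probability densities with respect to a measure $\lambda$ of total mass $B<\infty$. Draw $n\ge2$ independent points from $f_0\in\operatorname{conv}\mathcal H$, and suppose that $\hat f$ maximizes the likelihood over $\operatorname{conv}\mathcal H$. Then*

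$$
\mathbb E\,d^2(\hat f,f_0)\le C_{p,\gamma,B}\begin{cases}n^{-1/2}\log n&p<1,\\ n^{-1/2}\log^{3/2}n&p=1,\\ n^{-1/(1+p)}&1<p<2.\end{cases}
$$

*If $1<p<2$, then for every $n$ there is such a class, with $\gamma=B=2$, on which every estimator has worst-case risk at least $\frac18n^{-1/(1+p)}$.*

*Proof.* We start from van de Geer's inequality for convex models [8]. Let $d\mu=f_0\,d\lambda$ and $u_f=f/(f+f_0)$. Comparing the likelihoods of $\hat f$ and $(\hat f+f_0)/2$ gives

$$
0\le\mathbb E_{\mu_n}\log(2u_{\hat f})\le2\mathbb E_{\mu_n}u_{\hat f}-1.
$$

Consequently

$$
d^2(\hat f,f_0)\le\int\frac{(\hat f-f_0)^2}{\hat f+f_0}\,d\lambda=2-4\mathbb E_\mu u_{\hat f}\le4\sup_f(\mathbb E_{\mu_n}-\mathbb E_\mu)u_f.
$$

For $j\ge0$ let $A_j=\{2^{-j-1}<f_0\le2^{-j}\}$, and let $n_j$ count the sample points in $A_j$. Then $\mathbb En_j\le n2^{-j}\lambda(A_j)$. Symmetrize, and split the Rademacher sum according to the sets $A_j$.

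At each point of $A_j$, $u_f$ is a $2$-Lipschitz function of $\log(2^{-j}+f)$. By Theorem 7, given the sample, the expected supremum of the $j$-th part is at most $C_p\sqrt{\gamma W_p(2^j)n_j}$. It is also at most $n_j$. Use the first bound for $j\le J$ and the second for $j>J$. By the Jensen and Cauchy-Schwarz inequalities,

$$
\mathbb E\,d^2(\hat f,f_0)\le C_p\Big(\frac{\gamma B}n\sum_{j\le J}2^{-j}W_p(2^j)\Big)^{1/2}+CB\,2^{-J}.
$$

Take $2^J\asymp n$ if $p\le1$, and $2^J\asymp n^{1/(1+p)}$ otherwise.

For the last assertion, put $\tau=n^{-1/(1+p)}$ and $m=\lceil\tau^{-p}\rceil$. Take one point of mass $1$, and $m$ pairs of points in which each point has mass $1/(2m)$. Let $\mathcal H$ consist of the $2^m$ densities which equal $1-\tau/2$ at the first point, and $(\tau,0)$ or $(0,\tau)$ on each pair. Then $\mathcal H\in\mathcal K(p,2)$.

Choose $f_0\in\mathcal H$ uniformly. The sample meets a given pair with probability at most $n\tau/(2m)\le1/2$. If it misses the pair, the two alternatives remain equally likely, and the pair contributes at least $\tau/(4m)$ to the conditional risk of any estimator. Summing over the pairs gives $\tau/8$. ∎
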